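# A short proof of the consistency rate of trimmed minimum average variance estimation

Claude

*Autonomous unpublished manuscript*

**Summary.** Xia, Tong, Li and Zhu (2002) stated that minimum average variance estimation (MAVE), with a $p$-dimensional kernel of bandwidth $h$, recovers the effective dimension reduction space with error $O_P\{h^3+\log(n)/nh^{p+1}\}$, and with $h^2$ in place of $h^3$ when too few directions are fitted. We prove both rates for every global minimizer of the criterion with the customary trimming of low density points. We assume their regularity conditions and a rank condition that identifies the space. The proof covers geometrically absolutely regular data, every working dimension and their whole range of bandwidths. It consists of one moment bound, one Taylor expansion and a comparison of two subspaces. The original statement has no trimming, and we show by an example that in that form it is false.

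*Keywords*: Absolute regularity; Dimension reduction; Local linear smoother; Outer product of gradients; Principal angles; Trimming

## 1. Introduction

Let a scalar response $y$ depend on a vector $X$ of $p$ covariates through the model

$$y=g(B_0^{\mathrm T}X)+\varepsilon,\qquad E(\varepsilon|X)=0. \tag{1.1}$$

Here $g$ is unknown, $B_0$ is $p\times D$ with orthonormal columns and $1\leqslant D<p$. The column space $\mathcal S(B_0)$ is called the effective dimension reduction (EDR) space. The minimum average variance estimation (MAVE) method of Xia *et al.* (2002) fits a plane near each observation and forces all the slopes into one subspace. Their main result, theorem 1, says that this subspace converges faster than the estimator of $g$, without undersmoothing.

The proof of that theorem was left out of the paper on account of its length, and we have not seen it. The printed arguments that we know are of two kinds.

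(a) The first kind follows an iterative algorithm. Appendix A.2 of Xia *et al.* (2002) outlines one iteration for a single index. Xia (2007) analysed the iterates of a refined version, started from a consistent initial estimator, and Yin and Li (2011) obtained rates along similar lines. These last two rate results assume independent observations, the true dimension and bandwidths that are powers of $n$.

(b) The second kind studies the criterion itself. Section 3.1 of Xia *et al.* (2002) identifies its leading term. Pautrel and Portier (2026) eliminated the local coefficients to obtain an explicit function of the subspace. For population minimizers they proved an error bound of first order in the localization radius, which does not give the rate $h^3$.

In this paper we take the second route as far as the full rate. We write the criterion as a term that grows quadratically with the distance from the EDR space, plus a remainder with a small Lipschitz constant. That constant is the rate. No initial estimator, recursion, separate consistency proof, exponential inequality or covering argument is needed.

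Our statement differs from the printed one in two respects. First, we state a rank condition; if $g$ were constant, for example, the data would say nothing about $B_0$. Secondly, we trim the local fits at points of low estimated density. Both features appear in Xia (2007), and Yin and Li (2011) trimmed in the same way. The trimming cannot simply be dropped: theorem 3 shows that the untrimmed statement fails under the original conditions.

Several of our tools are borrowed. Splitting a tuple of time indices at its long gaps goes back to Yoshihara (1976). The gain from averaging an odd kernel is the mechanism of average derivative estimation (Härdle and Stoker, 1989; Powell *et al.*, 1989). The bias calculation is of the type in Ruppert and Wand (1994). The last step is a variational form of the $\sin\theta$ argument of Davis and Kahan (1970), as used by Vu and Lei (2013).

Section 2 states the theorem and its two lemmas. Section 3 applies the argument to related estimators, and Section 4 gives the counter-example. The conditions and all the proofs are in Appendix A.

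## 2. Estimation of the directions

### 2.1. The estimator and its rate of consistency

Let $\xi_i=(X_i,y_i)$, $i=1,\ldots,n$, be the observations, and let $f$ be the density of $X$. For a kernel $K$ put

$$K_h(v)=h^{-p}K(v/h),\qquad \hat f(x)=n^{-1}\sum_{i=1}^nK_h(X_i-x),\qquad w_{ij}=\frac{K_h(X_i-X_j)}{n\hat f(X_j)}.$$

Fix $\omega>0$ and a function $\rho\geqslant0$ that has a bounded second derivative and vanishes on $(-\infty,\omega]$. For a working dimension $1\leqslant d\leqslant p$, let $\hat B$ be any $p\times d$ matrix that solves

$$\min_{B^{\mathrm T}B=I}\ \sum_{j=1}^n\rho\{\hat f(X_j)\}\min_{a_j,b_j}\sum_{i=1}^n\{y_i-a_j-b_j^{\mathrm T}B^{\mathrm T}(X_i-X_j)\}^2w_{ij}. \tag{2.1}$$

If the minimum is not attained, any $B$ may be taken. Replacing $\rho$ by 1 gives problem (2.7) of Xia *et al.* (2002). We may take $\rho=1$ on $[2\omega,\infty)$ with $\omega$ as small as we please, so the two criteria need differ only in an arbitrarily small fraction of the local fits.

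With $\|\cdot\|$ the Frobenius norm, the estimation error is

$$m(\hat B,B_0)=\begin{cases}\|(I-B_0B_0^{\mathrm T})\hat B\|,&d<D,\\ \|(I-\hat B\hat B^{\mathrm T})B_0\|,&d\geqslant D.\end{cases}$$

The rank condition is that

$$\Lambda=E[\rho\{f(X)\}\,\nabla g(B_0^{\mathrm T}X)\,\nabla^{\mathrm T}g(B_0^{\mathrm T}X)]\quad\text{is non-singular.} \tag{2.2}$$

Suppose that no index is redundant, i.e. no $a\neq0$ has $a^{\mathrm T}\nabla g(B_0^{\mathrm T}X)=0$ almost surely. Then condition (2.2) holds whenever $\omega$ is sufficiently small and $\rho>0$ on $(\omega,\infty)$.

Write $\delta=\{\log(n)/nh^p\}^{1/2}$.

**Theorem 1.** Assume model (1.1), conditions 1–6 (in Appendix A) and condition (2.2). Let $h\to0$ and $nh^p/\log(n)\to\infty$. Then the trimmed estimator (2.1) satisfies

$$m(\hat B,B_0)=\begin{cases}O_P(h^2+h^{-1}\delta^2),&d<D,\\ O_P(h^3+h^{-1}\delta^2),&d\geqslant D.\end{cases}$$

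### 2.2. Averages of kernel sums

We use the notation

$$N=nh^p,\qquad u_i=(X_i-x)/h,\qquad \langle F\rangle=n^{-1}\sum_{j=1}^nF(X_j),$$

$$\kappa(u)=(1+|u|)^{-p-1},\qquad W_i=1+\kappa(X_i)|y_i|.$$

Constants $C$ do not depend on $n$ or $x$. A *centred local sum* is a function

$$Z(x)=N^{-1}\sum_{i=1}^n\{\phi(x,\xi_i)-E\phi(x,\xi_i)\},\qquad |\phi(x,\xi_i)|\leqslant C\kappa(u_i)W_i,$$

where $\phi$ may depend on $n$. All the probability in the proof of theorem 1 is in the following lemma.

**Lemma 1.** Assume model (1.1) and conditions 1–6, and let $h\to0$ and $\delta\to0$.

(a) Let $k\geqslant0$ be fixed, let $Z_1,\ldots,Z_k$ be centred local sums and let $\psi$ be non-random with $|\psi|\leqslant C$. Then $T=\langle\psi Z_1\cdots Z_k\rangle$ satisfies

$$E(T)=O(\delta^{2\lceil k/2\rceil}),\qquad \operatorname{var}(T)=O(h^p\delta^{2k}).$$

(b) Let $V(x)=N^{-1}\sum_iK(u_i)u_i\varepsilon_i$. Let $\psi$ be a fixed bounded function with compact support such that $\psi f$ is Lipschitz. Then, for some scalars $c_n$,

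$$\langle\psi V\rangle=O_P(\delta^2+h^2\delta),\qquad \langle\psi VV^{\mathrm T}\rangle=c_nI+O_P(h\delta^2+\delta^4).$$

### 2.3. Decomposition of the criterion

The criterion depends on $B$ only through the projection $Q=I-BB^{\mathrm T}$. We write $\operatorname{Lip}$ for the Lipschitz constant of a function on the orthogonal projections of rank $p-d$.

**Lemma 2.** Assume model (1.1) and conditions 1–6, and let $h\to0$ and $\delta^2\leqslant h$. With probability tending to 1, the criterion in problem (2.1), divided by $nh^2$, equals $\Phi(Q)+R(Q)$ plus a term free of $Q$. For a matrix $\Sigma_n=B_0\Lambda_nB_0^{\mathrm T}$, with $\Lambda_n$ symmetric and $\Lambda_n\to\Lambda$ in probability,

(a) $\operatorname{Lip}(R)=O_P(h^3+h^{-1}\delta^2)$,

(b) $\Phi(Q)\geqslant\frac12\operatorname{tr}(Q\Sigma_n)$, and $\Phi(Q)=0$ whenever $QB_0=0$, and

(c) $\operatorname{Lip}\{\Phi(Q)-\operatorname{tr}(Q\Sigma_n)\}=O_P(h^2+\delta^2)$.

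Two cancellations lie behind part (a). The local slope has a bias of order $h^2$. The part of this bias inside $\mathcal S(B_0)$ is absorbed in $\Phi$, and the leading effect of the other part integrates to 0. The local slope also has noise, whose square need not tend to 0. By lemma 1(b), its leading effect is a multiple of $\operatorname{tr}(Q)=p-d$, which is the same for all $B$.

## 3. Links with other methods

### 3.1. Outer product of gradients

Let $\hat b(x)$ be the slope of the unrestricted local linear fit at $x$. The trimmed outer product of gradients estimator $\tilde B$ consists of $d$ orthonormal leading eigenvectors of $\langle\rho(\hat f)\hat b\hat b^{\mathrm T}\rangle$.

**Theorem 2.** Under the assumptions of theorem 1, $m(\tilde B,B_0)=O_P(h^3+h^{-1}\delta^2)$ for every $d$.

Theorem 3 of Xia *et al.* (2002) has $h^2$ in place of $h^3$. For refined weights and independent data, Xia (2007) had already found that versions of the two methods share a rate.

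### 3.2. Restriction to a fixed region

We may instead weight the $j$th local fit by $\tau(X_j)$, where $\tau\geqslant0$ is Lipschitz and has a compact support on which $f>0$. Put $\tau$ in place of $\rho(\hat f)$ and $\rho(f)$ throughout, including condition (2.2), and let the set $\mathcal C$ of Appendix A.3 be its support. The proof is then unchanged, except that the matrix $\Gamma$ in equation (A.9) need not vanish.

Thus theorem 1 holds for these weights with an extra term $h^2\|\Gamma\|$ when $d\geqslant D$. For the Gaussian kernel $\Gamma=0$, because the constant $\nu$ in equation (A.9) equals 1.

## 4. An example without trimming

**Theorem 3.** There is a model (1.1) with independent observations, $p=2$, $D=1$ and $E\{g'(B_0^{\mathrm T}X)^2\}>0$, and there is a kernel, that satisfy all the conditions of Xia *et al.* (2002) and have the following property. Take $d=1$ and a suitable $h\propto n^{-4/27}$, and replace $\rho$ by 1 in problem (2.1). Then, for some $c>0$ and infinitely many $n$,

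$$P\{m(\hat B,B_0)\geqslant ch^{11/4}\}\geqslant\tfrac13 .$$

For this bandwidth $h^3+h^{-1}\delta^2\sim h^3$, so the untrimmed statement fails. The cause is a set of many small, isolated groups of observations, whose fitted noise favours a wrong direction.

We describe the model here. Let $K$ be a smooth spherically symmetric density that is a positive constant for $|u|\leqslant2$ and is 0 for $|u|\geqslant3$. Let $h=n^{-4/27}$; normalizing the variance of $K$ only multiplies $h$ by a constant. Take $n_1$ large, $n_{k+1}=n_k^2$ and $h_k=n_k^{-4/27}$.

Family 0 consists of the unit disc. For $k\geqslant1$, family $k$ consists of the discs of radius $h_k$, with centres in $6h_k\mathbb Z^2$, that lie in the four squares $\{3k\leqslant|x_1|,|x_2|\leqslant3k+1\}$. On a disc with centre $x_0$ and radius $r$ put

$$f(x)=c_0r^4(1-|x-x_0|^2/r^2)^{9/2},$$

where $c_0$ is a common normalizing constant, and put $f=0$ elsewhere. Family $k$ has of order $h_k^{-2}$ discs and mass of order $h_k^4$. Hence $X$ has all moments. Also, $f$ has bounded fourth derivatives and is bounded away from 0 near the origin. By symmetry, a change of units standardizes $X$.

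Let $B_0=(1,0)^{\mathrm T}$. Let $g$ be smooth, with $|g|\leqslant0.1$, $g(v)=v/20$ for $|v|\leqslant1$ and $g(v)=0$ for $|v|\geqslant2$. Given $X=x$, let $y$ have the density

$$\tfrac12\{1+3g(x_1)y+\lambda(x)(3y^2-1)\},\qquad -1\leqslant y\leqslant1 .$$

Here $\lambda=0$ on the unit disc. On a disc of family $k$, $\lambda=\sigma_kU_1U_2/2$, where $U=(x-x_0)/h_k$. The signs $\sigma_k=\pm1$ are chosen in Appendix A.5.

This density lies between 0.1 and 0.9, and

$$E(y|X=x)=g(x_1),\qquad E(y^2|X=x)=\tfrac13+\tfrac4{15}\lambda(x).$$

The density of $y$ is a positive polynomial on $[-1,1]$. The functions $E(X|y)$ and $E(XX^{\mathrm T}|y)$ are rational, with no poles there. The density of $X$ given $y$ is at most $9f$. So the original conditions hold, including those that theorem 1 does not use.

## 5. Conclusions

For the trimmed criterion and an identified EDR space, both rates of Xia *et al.* (2002) hold, with no further restriction on the dependence, the kernel, the working dimension or the bandwidth. The fast rate comes from the two cancellations described in Section 2.3, which the outer product of gradients shares.

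Theorem 3 refutes the untrimmed bound for $d\geqslant D$ in its stated generality. It does not decide the untrimmed bound for $d<D$, or for particular designs and bandwidths. We have not considered refined weights or the estimation of $D$.

## Appendix A

### A.1. Assumptions and remarks

*Condition 1*: the sequence $\{\xi_i\}$ is strictly stationary, and its absolute regularity coefficients $\beta(l)$ decay geometrically.

*Condition 2*: all moments of $y$ are finite.

*Condition 3*: $f$ has bounded second derivatives on $\mathbb R^p$.

*Condition 4*: one constant bounds the conditional density of $X$ given $y$ and, for all $l\geqslant1$, that of $(X_0,X_l)$ given $(y_0,y_l)$.

*Condition 5*: the third derivatives of $g$ are bounded and continuous.

*Condition 6*: $K$ is a spherically symmetric Lipschitz density with finite moments of all orders, scaled so that $\int uu^{\mathrm T}K(u)\,\mathrm du=I$.

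These follow from the conditions with the same numbers in Xia *et al.* (2002), where we read the bound in condition 4 as uniform in $l$. They assume bounded fourth derivatives of $f$. An integrable function with bounded derivatives of order $k$ has bounded derivatives of all lower orders. Indeed, on each unit ball it is within a constant of its Taylor polynomial of degree $k-1$, so the $L_1$-norm of that polynomial, and hence its coefficients, are bounded. In particular $f$ is bounded and Lipschitz, and therefore tends to 0 at infinity.

The kernel is at least $K(u)/2$ on a ball about $u$ with radius proportional to $K(u)$. Its moments therefore force it to be bounded and to decay faster than every power.

If $x$ ranges over a compact set and $h\leqslant1$, then $\kappa(u_i)\leqslant C\kappa(X_i)$ and, by condition 5, $|\varepsilon_i|\leqslant|y_i|+C(1+|u_i|)^3$. So, for every fixed $a$,

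$$K(u_i)(1+|u_i|)^a(1+|\varepsilon_i|)\leqslant C\kappa(u_i)^2(1+|y_i|)\leqslant C\kappa(u_i)W_i. \tag{A.1}$$

Without the factor $1+|\varepsilon_i|$, the final bound holds for all $x$.

### A.2. Proof of lemma 1

Put $\chi(v)=\kappa(v/h)+h^p$, which is bounded and even. For each $a\geqslant1$, uniformly in $s$, $t$ and $x$,

$$E\{\chi(X_s-x)W_t^a\}\leqslant Ch^p. \tag{A.2}$$

To see this, use $W_t^a\leqslant C\{1+\kappa(X_t)|y_t|^a\}$, condition on $(y_s,y_t)$, and apply condition 4 and the integrability of $\kappa$.

In particular $|E\phi(x,\xi_i)|\leqslant Ch^p$, so each centred summand is at most $C\chi(X_i-x)W_i$ in absolute value. Multiplying out gives

$$T=n^{-1}N^{-k}\sum_{j,i_1,\ldots,i_k}F(j,i_1,\ldots,i_k),\qquad |F|\leqslant C\prod_{l=1}^k\chi(X_{i_l}-X_j)W_{i_l}.$$

Thus $E(T)$ is a normalized sum of terms $E(F)$ over tuples of $r=k+1$ indices. Likewise $\operatorname{var}(T)$ is a normalized sum of terms $\operatorname{cov}(F,F')$ over tuples of $r=2k+2$ indices. Call the positions other than those of $j$ and $j'$ *inner*.

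*Clusters.* Sort the indices of a tuple and cut at every gap longer than $L$, where $L$ is a large multiple of $\log(n)$. At most $Cn^cL^{r-c}$ tuples have $c$ clusters.

By absolute regularity, making the clusters independent, each with its own law, changes the joint law by at most $r\beta(L)$ in total variation. Under both laws $F$ and $FF'$ have bounded second moments. By the Cauchy–Schwarz inequality, each term therefore changes by $O\{\beta(L)^{1/2}\}$. The choice of $L$ makes the total change smaller than any prescribed power of $1/n$. This is negligible, since $h^p$ and $\delta^2$ eventually exceed $1/n$. We therefore take the clusters to be independent.

A term now vanishes if an inner position is alone in its cluster, because its factor is centred. A covariance also vanishes unless some cluster contains positions of both $F$ and $F'$.

*Size of a term.* Every remaining term is $O(h^{p(c-1)})$. For $E|F|$ or $E|FF'|$, regard each factor $\chi$ as an edge between two clusters. The resulting graph is connected. Keep the edges of a spanning tree and bound the other factors $\chi$ by constants. Then integrate out the clusters one at a time, from the tips of the tree inwards. The product of the $W_t$ in a cluster is at most the sum of their $r$th powers, so each of the $c-1$ edges gives a factor $Ch^p$ by inequality (A.2).

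If $F$ and $F'$ meet $c_1$ and $c_2$ clusters, then $c_1+c_2\geqslant c+1$. So $E|F|\,E|F'|=O(h^{p(c_1+c_2-2)})$ obeys the same bound.

*Part (a).* The tuples with $c$ clusters contribute

$$O(n^{-1}N^{-k}n^cL^{r-c}h^{p(c-1)})=O(\delta^{2(r-c)})\quad\text{to }E(T),$$

$$O(n^{-2}N^{-2k}n^cL^{r-c}h^{p(c-1)})=O(h^p\delta^{2(r-c)})\quad\text{to }\operatorname{var}(T).$$

A cluster without $j$ or $j'$ has at least two inner positions. Hence $r-c\geqslant\lceil k/2\rceil$ for the mean and $r-c\geqslant k$ for the variance. This proves part (a).

*Part (b).* By inequality (A.1) and $E(\varepsilon|X)=0$, the entries of $V$, set to 0 off the support of $\psi$, are centred local sums. Recall that $p\geqslant2$.

The mean of $\langle\psi V\rangle$ is $O(\delta^2)$. In its variance, the only pattern with $r-c=1$ has the clusters $\{i,i'\},\{j\},\{j'\}$. Since $\int K(u)u\,\mathrm du=0$, integrating $F$ over $X_j$ gives

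$$h^p\varepsilon_i\int\{(\psi f)(X_i-hu)-(\psi f)(X_i)\}K(u)u\,\mathrm du=O(h^{p+1}|\varepsilon_i|).$$

The same holds for $F'$, so this pattern gains a factor $h^2$. The variance is therefore $O(h^{p+2}\delta^2+h^p\delta^4)$, which gives the first claim.

The entries of $\langle\psi VV^{\mathrm T}\rangle$ have standard deviations $O(h\delta^2)$. In the mean, the tuples with $c=1$ contribute $O(\delta^4)$, and the only other pattern is $\{j\},\{i_1,i_2\}$. If $i_1\neq i_2$, the term is $O(h^{2p})$ by condition 4, and such terms contribute $O(h^p\delta^2)$. If $i_1=i_2$, spherical symmetry shows that the term is

$$h^pE\Big\{\varepsilon^2\int(\psi f)(X-hu)K^2(u)uu^{\mathrm T}\mathrm du\Big\}=h^p\{\alpha I+O(h)\}$$

for a scalar $\alpha$. There are at most $n^2$ such terms, so they contribute $c_nI+O(h/N)$. This gives the second claim. ∎

### A.3. Proof of lemma 2

Put $\mu(x)=g(B_0^{\mathrm T}x)$, $H=\nabla^2\mu$ and $Q_0=I-B_0B_0^{\mathrm T}$. Then $Q_0\nabla\mu=0$ and $Q_0H=0$. The function

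$$q(x,u)=h^{-2}\{\mu(x+hu)-\mu(x)-hu^{\mathrm T}\nabla\mu(x)\}=\tfrac12u^{\mathrm T}Hu+O(h|u|^3)$$

depends on $u$ only through $B_0^{\mathrm T}u$. With $z_i=(1,u_i^{\mathrm T})^{\mathrm T}$ and $J=(0,I_p)$, define the functions of $x$

$$\hat M=N^{-1}\sum_iK(u_i)z_iz_i^{\mathrm T},\qquad \hat v=N^{-1}\sum_iK(u_i)z_iq(x,u_i),\qquad \zeta=N^{-1}\sum_iK(u_i)z_i\varepsilon_i .$$

The top left entry of $\hat M$ is $\hat f$, and $J\zeta=V$. Let $M=E(\hat M)$ and $v=E(\hat v)$. Uniformly in $x$,

$$M=fI+h\begin{pmatrix}0&\nabla^{\mathrm T}f\\ \nabla f&0\end{pmatrix}+O(h^2). \tag{A.3}$$

*Step 1 (localization).* The set $\mathcal C=\{f\geqslant\omega/2\}$ is compact. Let the vector $Z$ list the entries of $\hat M-M$, $(\hat v-v)\mathbf 1_{\mathcal C}$ and $\zeta\mathbf 1_{\mathcal C}$, and put $\eta=h+|Z|$. By inequality (A.1), these entries are centred local sums. Lemma 1(a) gives

$$\langle|Z|^k\rangle=O_P(\delta^k) \tag{A.4}$$

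for even $k$, and then for all $k$ by Jensen's inequality.

Since $\delta^{2p+2}\leqslant\delta^2h^p=\log(n)/n$, taking $k>2p+2$ yields $\max_j|Z(X_j)|=O_P(n^{1/k}\delta)=o_P(1)$. We may therefore work on the event that $\max_j\eta(X_j)$ is below a small constant. On this event $\rho(\hat f)=0$ at each $X_j\notin\mathcal C$, and $\hat M^{-1}$ is uniformly bounded at the $X_j\in\mathcal C$. From now on $x$ is a sample point in $\mathcal C$, and all averaged functions are set to 0 outside $\mathcal C$.

*Step 2 (the exact criterion).* The unrestricted local slope is $\hat b=\bar b+e$, where

$$\bar b=\nabla\mu+hJ\hat M^{-1}\hat v,\qquad e=h^{-1}J\hat M^{-1}\zeta .$$

Put $G=\hat fJ\hat M^{-1}J^{\mathrm T}$. On our event $\|G-I\|\leqslant\frac12$.

Let $B_\perp$ complete $B$ to an orthogonal matrix. By the formula for least squares under linear constraints, forcing the slope into $\mathcal S(B)$ raises the weighted residual sum of squares by $h^2\hat b^{\mathrm T}B_\perp(B_\perp^{\mathrm T}GB_\perp)^{-1}B_\perp^{\mathrm T}\hat b$. So, up to a term free of $Q$, the criterion divided by $nh^2$ is

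$$\langle\hat b^{\mathrm T}A\hat b\rangle,\qquad A=\rho(\hat f)\,Q\{I+Q(G-I)Q\}^{-1}Q. \tag{A.5}$$

Split $\bar b=s+t$, with $t=Q_0\bar b$ and $s\in\mathcal S(B_0)$. Define $\Phi(Q)=\langle s^{\mathrm T}As\rangle$ and $\Sigma_n=\langle\rho(\hat f)ss^{\mathrm T}\rangle$. Part (b) follows, since $A-\frac12\rho(\hat f)Q$ is non-negative definite and $As=0$ when $QB_0=0$. Moreover

$$\langle\hat b^{\mathrm T}A\hat b\rangle-\Phi(Q)=\langle(2s+t)^{\mathrm T}At\rangle+2\langle\bar b^{\mathrm T}Ae\rangle+\langle e^{\mathrm T}Ae\rangle. \tag{A.6}$$

*Step 3 (Taylor expansion).* Equation (A.3) gives $JM^{-1}=f^{-1}(-h\nabla f/f,\ I)+O(h^2)$. Expanding $f(x+hu)$ in $v$, we obtain

$$JM^{-1}v=\int K(u)q(x,u)\{u+h(uu^{\mathrm T}-I)\nabla f/f\}\,\mathrm du+O(h^2).$$

The vector $\int Kqu\,\mathrm du$ is $O(h)$. It lies in $\mathcal S(B_0)$, because the reflection $u\mapsto u-2Q_0u$ preserves $Kq$. With $\nu=\int u_{(1)}^2u_{(2)}^2K(u)\,\mathrm du$, where $u_{(1)}$ and $u_{(2)}$ are two co-ordinates of $u$, spherical symmetry gives

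$$\int K(u)(u^{\mathrm T}Hu)(uu^{\mathrm T}-I)\,\mathrm du=(\nu-1)\operatorname{tr}(H)I+2\nu H .$$

Since $\hat M^{-1}\hat v=M^{-1}v+O(|Z|)$, both $\bar b$ and $s$ equal $\nabla\mu+O(\eta^2)$, and

$$t=h^2\gamma+O(h^3+h|Z|),\qquad \gamma=\tfrac12(\nu-1)\operatorname{tr}(H)\,Q_0\nabla f/f. \tag{A.7}$$

Expression (A.5) is smooth in $Q$ on the convex set of matrices with operator norm at most 1. Below, an order symbol for a function of $Q$ bounds both the function and its first derivative on this set. It therefore bounds the Lipschitz constant as well.

Write $[Z^k]$ for any array whose entries are finite sums of terms $\pi(Q)\psi(x)Z_1(x)\cdots Z_k(x)$. Here $\pi$ is a fixed polynomial, $\psi$ is bounded and non-random, and the $Z_l$ are entries of $Z$. As $p\geqslant2$, lemma 1(a) gives

$$\langle[Z]\rangle=O_P(\delta^2+h\delta),\qquad\langle[Z^2]\rangle=O_P(\delta^2),\qquad\langle[Z^3]\rangle=O_P(\delta^4+h\delta^3). \tag{A.8}$$

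Now $\hat M^{-1}=f^{-1}I-f^{-2}(\hat M-fI)+O(\eta^2)$, and the term of order $h$ in equation (A.3) has zero diagonal blocks. So $G-I$ and $\rho(\hat f)-\rho(f)$ both have the form $[Z]+O(\eta^2)$. Consequently

$$A=\rho(f)Q+[Z]+O(\eta^2),\qquad he=V/f+h[Z]+[Z^2]+O(\eta^2|Z|).$$

It also follows that $s^{\mathrm T}\{A-\rho(\hat f)Q\}s=[Z]+O(\eta^2)$. Averaging this by expressions (A.4) and (A.8) proves part (c). Further, $\rho(\hat f)ss^{\mathrm T}=\rho(f)\nabla\mu\nabla^{\mathrm T}\mu+O(\eta)$. Thus $\Lambda_n=B_0^{\mathrm T}\Sigma_nB_0\to\Lambda$ in probability, by lemma 1(a) with $k=0$.

*Step 4 (averaging).* Multiplying the expansions, we find that the three terms in equation (A.6) satisfy

$$\begin{aligned}
(2s+t)^{\mathrm T}At&=2h^2\rho(f)\,\nabla^{\mathrm T}\mu\,Q\gamma+O(h^3+h|Z|),\\
h\,\bar b^{\mathrm T}Ae&=f^{-1}\rho(f)\,\nabla^{\mathrm T}\mu\,QV+h[Z]+[Z^2]+O(\eta^2|Z|),\\
h^2e^{\mathrm T}Ae&=f^{-2}\rho(f)\,V^{\mathrm T}QV+h[Z^2]+[Z^3]+O(\eta^2|Z|^2).
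\end{aligned}$$

For the first line, lemma 1(a) with $k=0$ gives $\langle\rho(f)\gamma\nabla^{\mathrm T}\mu\rangle=\Gamma+O_P(h)$, where

$$\Gamma=\tfrac12(\nu-1)\int\{\rho(f)\,Q_0\nabla f\}\operatorname{tr}(H)\,\nabla^{\mathrm T}\mu\,\mathrm dx. \tag{A.9}$$

The vector $\rho(f)\nabla f$ is the gradient of the compactly supported function $\int_0^{f(x)}\rho(a)\,\mathrm da$. The factor $\operatorname{tr}(H)\nabla^{\mathrm T}\mu$ is constant along every line perpendicular to $\mathcal S(B_0)$. Integrating along such lines shows that $\Gamma=0$. Hence the first line averages to $O_P(h^3+h\delta)$.

Lemma 1(b) applies to the leading terms of the other two lines, because $\rho(f)\nabla\mu$ and $\rho(f)/f$ are Lipschitz with compact support. With expressions (A.4) and (A.8), it shows that these lines average to

$$O_P(\delta^2+h^2\delta)\qquad\text{and}\qquad c_n\operatorname{tr}(Q)+O_P(h\delta^2+\delta^4)$$

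respectively. Finally $\operatorname{tr}(Q)=p-d$ and $\delta^4\leqslant h\delta^2$. So expression (A.6) is a term free of $Q$ plus $O_P(h^3+h\delta+h^{-1}\delta^2)$. Since $2h\delta\leqslant h^3+h^{-1}\delta^2$, part (a) follows. ∎

### A.4. Proofs of theorems 1 and 2

Write $m=m(\hat B,B_0)$. Since $m\leqslant\sqrt p$, the bounds are trivial for those $n$ with $\delta^2>h$. We may therefore assume that $\delta^2\leqslant h$ and apply lemma 2. By condition (2.2), the least eigenvalue $\lambda_n$ of $\Lambda_n$ has a positive limit in probability.

The singular value decomposition of $\hat B^{\mathrm T}B_0$ gives orthonormal bases $\{\hat\beta_k\}$ of $\mathcal S(\hat B)$ and $\{\alpha_l\}$ of $\mathcal S(B_0)$ such that $\hat\beta_k^{\mathrm T}\alpha_l=0$ for $k\neq l$. For $k\leqslant\min(d,D)$ write $\hat\beta_k^{\mathrm T}\alpha_k=\cos\theta_k$, so that $m^2=\sum_k\sin^2\theta_k$.

Replace $\hat\beta_k$ by $\alpha_k$ for these $k$. This gives a $p\times d$ matrix $B'$ with orthonormal columns. The projections $\hat Q$ and $Q'$ that correspond to $\hat B$ and $B'$ satisfy

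$$\|\hat Q-Q'\|^2=2d-2\|\hat B^{\mathrm T}B'\|^2=2m^2 .$$

Because $\hat B$ is a minimizer,

$$\Phi(\hat Q)-\Phi(Q')\leqslant\sqrt2\,m\operatorname{Lip}(R). \tag{A.10}$$

If $d\geqslant D$, then $Q'B_0=0$. By lemma 2(b), the left-hand side of inequality (A.10) is at least $\frac12\operatorname{tr}(\hat Q\Sigma_n)\geqslant\frac12\lambda_nm^2$. Lemma 2(a) now gives $m=O_P(h^3+h^{-1}\delta^2)$.

If $d<D$, then $B_0B_0^{\mathrm T}\hat\beta_k=\alpha_k\cos\theta_k$, and so

$$\operatorname{tr}\{(\hat Q-Q')\Sigma_n\}=\sum_{k=1}^d\sin^2\theta_k\;\alpha_k^{\mathrm T}\Sigma_n\alpha_k\geqslant\lambda_nm^2 .$$

Inequality (A.10) and lemma 2(a) and (c) give $\lambda_nm^2\leqslant m\,O_P(h^2+h^{-1}\delta^2)$. This proves theorem 1. ∎

For theorem 2, observe that $\tilde B$ minimizes $\langle\rho(\hat f)\hat b^{\mathrm T}Q\hat b\rangle$, which is expression (A.5) with $I$ in place of $G$. The proof of lemma 2 applies with this substitution. Now $\Phi(Q)=\operatorname{tr}(Q\Sigma_n)$ exactly, so the term from lemma 2(c) is absent and the faster rate holds for all $d$. ∎

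### A.5. Proof of theorem 3

Take $n=n_k$ and $h=h_k$, so that $n=h^{-27/4}$. Since $nh_{k+1}^4=h^{5/4}$, the families beyond $k$ contain no observations with probability tending to 1. The other discs are at least $4h$ apart, so each local fit uses only one disc. The constants below do not depend on $k$ or on the signs.

Under the weights $w_{ij}$, let $S_j$ be the covariance matrix of the $X_i/h$ and let $r_j$ be their covariance with the $y_i$. With $B=(\cos\theta,\sin\theta)^{\mathrm T}$, the untrimmed estimator maximizes

$$\Psi(\theta)=\sum_j\frac{(B^{\mathrm T}r_j)^2}{B^{\mathrm T}S_jB}=\Psi_1(\theta)+\Psi_2(\theta).$$

Here $\Psi_2$ collects the $X_j$ in family $k$, and $\Psi_1$ those in earlier families.

*Step 1 (curvature).* Let $x$ lie in a disc of radius $r\geqslant h$, and call the distance to its boundary the depth. On this disc $f$ is comparable with $r^{-1/2}(\text{depth})^{9/2}$. Let $a$ be the larger of $h$ and the depth of $x$.

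Move $x$ a distance $h$ towards the centre, stopping if the centre is reached, and call the result $x'$. Within $h/2$ of $x'$ the depth is at least $a/2$, whereas within $3h$ of $x$ it is at most $4a$. Let $f^*$ be the maximum of $f$ within $3h$ of $x$. It follows that $f^*\geqslant ch^{9/2}$, and that $f\geqslant cf^*$ within $h/2$ of $x'$.

Place discs of radius $h/100$ at the vertices of an equilateral triangle with side $h/2$ and centre $x'$. Every line is at least $h/5$ away from one of them. Given $X_j=x$, the number of other observations in each small disc is binomial, and so is the number within $3h$ of $x$. All four means are of order $nh^2f^*\geqslant ch^{-1/4}$.

By Chernoff's bound and a union bound over $j$, all these counts are within a factor 2 of their means with probability tending to 1. Each small disc then carries a fixed share of the weight. Hence, for all $j$,

$$cI\leqslant S_j\leqslant9I,\qquad \max_iw_{ij}\leqslant C/\{nh^2f(X_j)\}.$$

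On this event, which depends only on the covariates, $\Psi$ is smooth, $|\Psi''|\leqslant C\sum_j|r_j|^2$ and

$$E(|r_j|^2\,|\,X_1,\ldots,X_n)\leqslant Ch^2+C/\{nh^2f(X_j)\}.$$

The expectation of $1/f(X)$ over families $0,\ldots,k$ is their total area, which is $O(k)$. Therefore

$$\sup_\theta|\Psi''(\theta)|=O_P(nh^2+kh^{-2})=O_P(nh^2). \tag{A.11}$$

*Step 2 (slope).* With probability tending to 1, each disc of family $k$ contains a number $\ell$ of observations of order $nh^6=h^{-3/4}$. Condition on these numbers. The discs are then independent. Within each disc the pairs $(U,y)$ are independent, identically distributed and bounded, with

$$E(U)=0,\qquad E(UU^{\mathrm T})=\alpha I,\qquad E(y|U)=0,\qquad E(U_1U_2y^2)=\sigma_k\alpha',$$

where $\alpha>0$ and $\alpha'=\frac2{15}E(U_1^2U_2^2)>0$ are fixed.

The weights within such a disc are all equal. So $S_j$ and $r_j$ take common values $S$ and $\bar r$, which are ordinary sample covariances. The contribution of the disc to $\Psi_2'(0)$ is

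$$2\ell\,(\bar r_1\bar r_2/S_{11}-\bar r_1^2S_{12}/S_{11}^2).$$

By Hoeffding's inequality, $S\to\alpha I$ in probability, uniformly over the discs. The contribution is thus $2\alpha^{-1}\ell\bar r_1\bar r_2+o_P(1)\ell|\bar r|^2$, with a uniform $o_P(1)$.

Now $\ell^{1/2}\bar r=\ell^{-1/2}\sum Uy-\ell^{1/2}\bar U\bar y$. The first term is bounded in $L_4$ and the second tends to 0 in $L_4$. Hence $\ell|\bar r|^2$ has bounded mean, and $\ell\bar r_1\bar r_2$ has mean $\sigma_k\alpha'+o(1)$ and bounded variance. There are of order $h^{-2}$ discs, so Chebyshev's inequality gives

$$P\{\sigma_k\Psi_2'(0)\geqslant ch^{-2}\}\to1. \tag{A.12}$$

*Step 3 (choice of signs).* Set $\Psi_1'(0)=0$ where it is undefined. Its law depends on the signs only through $\sigma_1,\ldots,\sigma_{k-1}$. We can therefore choose $\sigma_k$ recursively so that $P\{\sigma_k\Psi_1'(0)\geqslant0\}\geqslant\frac12$. By expression (A.12), $|\Psi'(0)|\geqslant ch^{-2}$ with probability at least $\frac12-o(1)$.

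The function $\Psi$ has period $\pi$, so any maximizer $\hat\theta\in[-\pi/2,\pi/2]$ satisfies $\Psi'(\hat\theta)=0$. Thus $|\hat\theta|\geqslant|\Psi'(0)|/\sup|\Psi''|$. By equation (A.11), for a sufficiently small $c$ and all large $k$,

$$m(\hat B,B_0)=|\sin\hat\theta|\geqslant c/(nh^4)=ch^{11/4}$$

with probability at least $\frac13$. ∎

## References

Davis, C. and Kahan, W. M. (1970) The rotation of eigenvectors by a perturbation: III. *SIAM J. Numer. Anal.*, **7**, 1–46.

Härdle, W. and Stoker, T. M. (1989) Investigating smooth multiple regression by the method of average derivatives. *J. Am. Statist. Ass.*, **84**, 986–995.

Pautrel, T. and Portier, F. (2026) Riemannian stochastic optimization for sufficient dimension reduction. arXiv:2606.00413.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989) Semiparametric estimation of index coefficients. *Econometrica*, **57**, 1403–1430.

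Ruppert, D. and Wand, M. P. (1994) Multivariate locally weighted least squares regression. *Ann. Statist.*, **22**, 1346–1370.

Vu, V. Q. and Lei, J. (2013) Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, **41**, 2905–2947.

Xia, Y. (2007) A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.*, **35**, 2654–2690.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002) An adaptive estimation of dimension reduction space (with discussion). *J. R. Statist. Soc.* B, **64**, 363–410.

Yin, X. and Li, B. (2011) Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.*, **39**, 3392–3416.

Yoshihara, K. (1976) Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Ver. Geb.*, **35**, 237–252.
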